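\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\mc}{\mathrm{i}}
\newcommand{\M}{\mathcal M}

\title{The asymptotically optimal number of products for matrix inverses and inverse $\varphi$-functions on connected spectral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine to leading order how many matrix products are needed to invert a matrix whose spectrum lies in a given connected set. Arithmetic is exact, linear combinations are free, transposes and linear solves are not allowed, and errors are measured uniformly on the set. Let $K$ be any continuum that neither contains nor surrounds the origin, and let $g$ be its Green's function. At fixed accuracy the optimal number of products is $(1+o(1))\log_2(1/g(0))$ as $g(0)\to0$, uniformly in $K$. Thus the lower bound given by the polynomial degree is asymptotically attained for every connected geometry. If instead $K$ lies in the closed left half-plane, is symmetric about the real axis and is star-shaped about the origin, the same formula with $g(1)$ gives the optimal cost of $\varphi_0,\dots,\varphi_\ell$ and of the inverses $\psi_2,\dots,\psi_\ell$, separately or all together, for fixed $\ell$ and a fixed, sufficiently small tolerance. On a sector of radius $R$ and half-angle $\theta\le\pi/2$ this cost is $(\pi/(2\pi-2\theta)+o(1))\log_2R$. The results are asymptotic operation counts, and no claim of floating-point stability is made.
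\end{abstract}

\section{Introduction}

Exponential integrators for stiff differential systems are built from the entire functions
\begin{equation}\label{phi}
\varphi_0(z)=e^z,\qquad
\varphi_j(z)=\frac1{(j-1)!}\int_0^1e^{(1-\xi)z}\xi^{j-1}\,d\xi=\sum_{i=0}^\infty\frac{z^i}{(i+j)!},\quad j\ge1,
\end{equation}
which are linked by
\begin{equation}\label{rec}
z\varphi_j(z)=\varphi_{j-1}(z)-\frac1{(j-1)!}.
\end{equation}
Identifying a source term from final data, or imposing a non-local condition in time, leads to the reciprocals $\psi_j=1/\varphi_j$, evaluated at a matrix $A$ \cite{BEG,AG}.

Aceto and Gemignani \cite{AG} compute $\psi_\ell(A)$ by scaling and squaring. At each of about $\log_2\|A\|$ levels they update the $\varphi$-functions, at a cost of $\ell+1$ matrix products \cite{SW,AL}, and then update the inverse by Newton--Schulz steps, at two products per step. They choose this iteration because it consists of matrix products alone. This raises the question that we study here: how many products do $\psi_\ell(A)$, and the inversion underlying it, actually require?

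Since $k$ products generate polynomials of degree at most $2^k$, approximation theory supplies a lower bound. The degree needed to approximate an inverse on a set $K$ is governed by the Green's function $g$ of $K$; see \cite{DTT} and the recent sharp estimates in \cite{CEMMU}. The published algorithms that we know of miss the logarithm of this degree by at least a constant factor. The Newton--Schulz iteration \cite{Schulz} spends two products on each doubling of the degree, and so does its Chebyshev-scaled form for intervals \cite{PS}. For discs, Sao \cite{Sao} has lowered the figure to $1.58$ with an exact kernel, and to $1.54$ with a kernel found numerically. For other regions there is a further difficulty. The nearly optimal polynomials come with no doubling formula, and evaluating a general polynomial of degree $D$ takes of the order of $\sqrt D$ products \cite{PaSt}.

We prove that the degree bound is nevertheless asymptotically attained on \emph{every} continuum $K$. If $a$ lies in the unbounded component of the complement of $K$, then at fixed accuracy the optimal number of products for $(aI-A)^{-1}$ is
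\[
(1+o(1))\log_2\frac1{g(a)},\qquad g(a)\to0,
\]
uniformly in $K$ and $a$ (Theorem~\ref{main1}). No smoothness or convexity is assumed. Here and below we work in exact arithmetic, allow only products and linear combinations starting from $I$ and $A$, and measure errors uniformly on $K$.

We then answer the question for the $\psi$-functions. Let $K$ be a subset of the closed left half-plane that is symmetric about the real axis and star-shaped about the origin. For fixed $\ell$ and a fixed small tolerance, $\varphi_0,\dots,\varphi_\ell$ and $\psi_2,\dots,\psi_\ell$ can be computed together with $(1+o(1))\log_2(1/g(1))$ products, and each of them alone needs that many (Theorems~\ref{main2} and~\ref{lower}). The function $\psi_1$ is included if $K$ keeps a fixed distance from the imaginary axis outside the unit disc. On a sector of radius $R$ and half-angle $\theta\le\pi/2$ the count is
\[
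\Big(\frac{\pi}{2\pi-2\theta}+o(1)\Big)\log_2R .
\]
For $\theta<\pi/2$ this is smaller than the number of squarings in the usual method for the exponential alone. Our construction does not use the inequality $|1-\varphi_\ell(2z)/\varphi_\ell(z)|<1$ on which \cite{AG} relies.

Several ingredients are classical. Moving a pole along a path is Runge's device \cite{Runge}, and combining continuation with Newton--Schulz corrections is the subject of \cite{PKRK}. Sharing one table of low powers among many blocks goes back to Brauer \cite{Brauer} and to Paterson and Stockmeyer \cite{PaSt}. The new observation is that a long Runge step consists of a numerator, which the table provides for free, and a pure power of the previous resolvent. Along a hyperbolic geodesic, almost every squaring in that power halves the Green's function at the pole. A second construction extracts a resolvent from the squarings already performed for the exponential.

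Section~\ref{sec:inv} treats matrix inversion. Section~\ref{sec:phi} develops the method for the $\varphi$- and $\psi$-functions and proves its optimality. Section~\ref{sec:ex} evaluates the bounds on standard regions, and Section~\ref{sec:end} discusses their limitations.

\section{Matrix inversion on a connected set}\label{sec:inv}

A \emph{scheme with $k$ products} starts from the polynomials $1$ and $z$. It forms $k$ further polynomials, each the product of two complex linear combinations of those already available, and it outputs linear combinations of the results. We write $\|\cdot\|_K$ for the maximum norm on a compact set $K\subset\mathbb C$.

Scalar errors transfer to matrices through the bound $\|f(A)\|_2\le C_A\|f\|_K$. If $A=S\Lambda S^{-1}$ with $\Lambda$ diagonal and the spectrum lies in $K$, one can take $C_A=\|S\|_2\|S^{-1}\|_2$. If the numerical range of $A$ lies in $K$, one can take $C_A=1+\sqrt2$ \cite{CP}.

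We call $1-fX$ the \emph{residual of $X$ for $f$}. For $a\notin K$, let $\M(K,a,\varepsilon)$ be the least number of products in a scheme whose output $X$ satisfies
\[
\|1-(a-z)X\|_K\le\varepsilon .
\]
A Newton--Schulz step $X\gets X(2-fX)$ costs two products and squares the residual. We shall use two consequences, valid when the polynomial $f$ is available.
\begin{itemize}
\item[(N1)] A residual of modulus at most $1/2$ is reduced to $\varepsilon\le1/2$ by $2\lceil\log_2\log_2(1/\varepsilon)\rceil$ products.
\item[(N2)] If $\Re f\ge u>0$ and $|f|\le v$, the constant $u/v^2$ has residual of modulus at most $(1-u^2/v^2)^{1/2}$. Hence $O(1+\log(v/u))$ products give a residual of modulus at most $1/2$.
\end{itemize}

Now let $K$ be a continuum, that is, a compact connected set with more than one point. Let $\Omega$ be the component of its complement in the Riemann sphere that contains $\infty$. Let $\Phi$ map $\Omega$ conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$, and put $\Psi=\Phi^{-1}$. The Green's function is $g=\ln|\Phi|$ on $\Omega$ and $g=0$ elsewhere. It is continuous and subharmonic on $\mathbb C$, and it decreases when $K$ is enlarged. For polynomials $p$ of degree at most $D$ we have the Bernstein--Walsh inequality \cite{Ransford}
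\begin{equation}\label{BW}
|p(z)|\le\|p\|_K\,e^{Dg(z)},\qquad z\in\mathbb C .
\end{equation}

The following lemma describes one move of the pole. Its first part is a standard type of estimate for Faber polynomials (compare \cite{DTT,CEMMU}). We give the proof because we need constants that do not depend on $K$.

\begin{lemma}\label{push}
Let $n\ge8$ and $\gamma=\ln(110n)/n$, so that $\gamma<1$. Fix $\vartheta\in\mathbb R$ and put $a(t)=\Psi(e^{t+\mc\vartheta})$ for $t>0$.
\begin{itemize}
\item[(i)] If $b\in\mathbb C$ and $g(b)\ge\gamma$, there is a polynomial $P$ of degree less than $n$ with $\|1-(b-z)P\|_K\le1/10$.
\item[(ii)] For every $t>0$ there is a polynomial $P$ of degree less than $n$ with
\[
\Big\|1-\frac{(a(\gamma t)-z)P(z)}{(a(t)-z)^n}\Big\|_K\le\frac1{10}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The Faber polynomial $F_n$ is the polynomial part of $\Phi^n$ at infinity. For $z\in K$,
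\[
F_n(z)=\frac1{2\pi\mc}\int_{|w|=1+1/n}\frac{w^n\Psi'(w)}{\Psi(w)-z}\,dw .
\]
The function $\zeta\mapsto1/(\Psi(1/\zeta)-z)$ is univalent in the unit disc and vanishes at $0$. Koebe's distortion theorem \cite{Pom} therefore gives
\[
\Big|\frac{w\Psi'(w)}{\Psi(w)-z}\Big|\le\frac{|w|+1}{|w|-1},
\]
whence $\|F_n\|_K\le e(2n+1)\le9n$. By the maximum principle, $|F_n-\Phi^n|\le10n$ in $\Omega$. Since $|\Phi(b)|^n\ge110n$, we obtain $|F_n(b)|\ge100n$. Thus $r=F_n/F_n(b)$ satisfies $r(b)=1$ and $\|r\|_K\le1/10$, and we take $P=(1-r)/(b-z)$.

(ii) Put $b=a(\gamma t)$ and $T(z)=1/(a(t)-z)$. Then $T(K)$ is a continuum, and $T(\Omega)$ is the component of its complement containing $\infty$. By conformal invariance, the Green's function of $T(K)$ at $T(b)$ equals the Green's function of $\{|w|>1\}$ with pole $e^t$, evaluated at $e^{\gamma t}$. This value is
\[
\ln\frac{e^{(1+\gamma)t}-1}{e^t-e^{\gamma t}}
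=\ln\frac{\sinh((1+\gamma)t/2)}{\sinh((1-\gamma)t/2)}
\ge\ln\frac{1+\gamma}{1-\gamma}\ge\gamma ,
\]
because $\sinh(x)/x$ increases for $x>0$. Part (i), applied to $T(K)$, gives a polynomial $r$ of degree at most $n$ with $r(T(b))=1$ and $\|r\circ T\|_K\le1/10$. The polynomial $(a(t)-z)^n(1-r(T(z)))$ has degree at most $n$ and vanishes at $b$. Let $P$ be its quotient by $b-z$.
\end{proof}

Given a finite point $a\in\Omega$ and an integer $m\ge3$, take $n=2^m$ and $\vartheta=\arg\Phi(a)$. Put
\[
L=\log_2\frac1{g(a)},\qquad L_+=\max\{L,0\},\qquad
J=\Big\lfloor\frac{L_+}{\log_2(1/\gamma)}\Big\rfloor,\qquad a_j=a\big(\gamma^{j-J}g(a)\big).
\]
Then $a_J=a$ and $g(a_0)\ge\gamma$. Let $P_0$ be the polynomial of Lemma~\ref{push}(i) for $b=a_0$. For $1\le j\le J$, let $P_j$ be the polynomial of Lemma~\ref{push}(ii) for the move from $a_{j-1}$ to $a_j$. These data depend only on $K$, $a$ and $m$, and they define Algorithm~\ref{alg1}.

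\begin{algorithm}[ht]
\caption{\textsc{MovePole}: an approximation of $(a-z)^{-1}$ on $K$}\label{alg1}
\begin{algorithmic}[1]
\State Form the table $z^2,\dots,z^{n-1}$ and set $X\gets P_0$.
\For{$j=1,\dots,J$}
\State Apply $\lceil\log_2(m+3)\rceil$ Newton--Schulz steps for $a_{j-1}-z$ to $X$.
\State $X\gets P_jX^n$, computing $X^n$ by $m$ squarings.
\EndFor
\State Apply $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton--Schulz steps for $a-z$ to $X$, and return $X$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and cost analysis}

For $L\ge16$ write
\[
\omega(L)=\frac{L\ln\ln L}{\ln L}.
\]

\begin{theorem}\label{main1}
Let $K$ be a continuum, $a\in\Omega\setminus\{\infty\}$, $L=\log_2(1/g(a))$ and $0<\varepsilon\le1/2$. For every integer $m\ge3$,
\begin{equation}\label{bounds}
L+\log_2\ln\frac1\varepsilon-1\le\M(K,a,\varepsilon)\le c_mL_++2^m+2\Big\lceil\log_2\log_2\frac1\varepsilon\Big\rceil,
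\end{equation}
where
\[
c_m=\frac{m+1+2\lceil\log_2(m+3)\rceil}{m-\log_2\ln(110\cdot2^m)}=1+O\Big(\frac{\log m}m\Big).
\]
In particular, for $L\ge16$ and with an absolute implied constant,
\begin{equation}\label{asym}
\M(K,a,\varepsilon)=L+O\big(\omega(L)+\log_2\log_2(1/\varepsilon)\big).
\end{equation}
\end{theorem}

\begin{proof}
A scheme with $k$ products has a residual of degree at most $2^k+1\le2^{k+1}$, and this residual equals $1$ at $a$. By \eqref{BW}, $1\le\varepsilon\exp(2^{k+1}g(a))$. This is the lower bound.

For the upper bound, we claim that $\|1-(a_j-z)X\|_K\le1/2$ after $j$ passes through the loop of Algorithm~\ref{alg1}. For $j=0$ this follows from Lemma~\ref{push}(i). Suppose it holds after $j-1$ passes. After line~3 the residual $r=1-(a_{j-1}-z)X$ satisfies $\|r\|_K\le2^{-m-3}=1/(8n)$. Moreover,
\[
(a_j-z)P_jX^n=\frac{(a_j-z)P_j}{(a_{j-1}-z)^n}\,(1-r)^n .
\]
By Lemma~\ref{push}(ii), this differs from $1$ on $K$ by at most $1.1\,e^{1/8}-1<1/2$. The claim follows, and by (N1) line~6 reaches the tolerance $\varepsilon$.

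The table costs fewer than $2^m$ products. Once it is known, every $P_j$ is a linear combination of available polynomials. Each pass therefore costs $m+1+2\lceil\log_2(m+3)\rceil$ products, and there are at most $L_+/\log_2(1/\gamma)$ passes. This proves \eqref{bounds}. The choice $m=\lceil\frac12\log_2L\rceil+1$ gives \eqref{asym}.
\end{proof}

The theorem can be stated without potential theory. Let $D$ be the least degree of a polynomial $X$ with $\|1-(a-z)X\|_K\le1/2$. Then $D\le2^{\M(K,a,1/2)}$, while \eqref{BW} gives $D+1\ge2^L\ln2$. Hence
\begin{equation}\label{degree}
\M(K,a,1/2)=(1+o(1))\log_2D\qquad\text{as }D\to\infty,
\end{equation}
uniformly over all continua $K$ and all finite $a\in\Omega$.

\subsection{The role of connectedness}

The result extends to a fixed finite union of continua, but \eqref{degree} fails by an exponential margin for general compact sets. In part (i) below, $g$ is the Green's function with pole at infinity of the unbounded component $\Omega$ of the complement of $K$.

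\begin{proposition}
\begin{itemize}
\item[(i)] Fix a finite union $K$ of disjoint continua and $0<\varepsilon\le1/2$. Then $\M(K,a,\varepsilon)=(1+o(1))\log_2(1/g(a))$ as $g(a)\to0$ with $a\in\Omega$.
\item[(ii)] For every $k\ge1$ there is a set $K$ of $d=2(k+2)^2$ positive numbers with $\M(K,0,1/2)>k$, although a polynomial of degree less than $d$ has zero residual on $K$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The lower bound again follows from \eqref{BW}. Map $\Omega$ conformally onto a domain bounded by circles. Choose two systems of crosscuts that avoid the image of $\infty$ and have no endpoint in common, each of which makes this domain simply connected. The corresponding subdomains of $\Omega$ are the complements of continua $K_1,K_2\supset K$, with Green's functions $g_1,g_2$.

Every point of a boundary circle has a neighbourhood that misses one of the systems, say the $i$th. There the transplanted functions $g$ and $g_i$ are positive and harmonic and vanish on a circular arc. They are thus locally comparable, by reflection and Hopf's lemma. Compactness gives $\max\{g_1,g_2\}\ge cg$ near $\partial\Omega$, for some $c>0$. Now apply Theorem~\ref{main1} to $K_1$ or $K_2$.

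(ii) Put $D=2^k+1$ and consider the points $\lambda,\lambda^2,\dots,\lambda^N$. Say that a scheme with $k$ products \emph{serves} a point if its residual $r$ has modulus at most $1/2$ there. We have $r(0)=1$ and $\deg r\le D$, so $\{t\in\mathbb R:|r(t)|\le1/2\}$ has at most $2D$ components. Choose $\lambda>1$ with $((\sqrt\lambda+1)/(\sqrt\lambda-1))^D<2$. By \eqref{BW}, no component contains an interval $[t,\lambda t]$ with $t>0$. Each scheme therefore serves at most $2D$ points.

A scheme is described by $\nu=2(k^2+4k+2)<d$ real parameters. Each quantity $|r(\lambda^i)|^2-1/4$ is a polynomial in these parameters, of degree bounded in terms of $k$. Such a family of $N$ polynomials has $O_k(N^\nu)$ sign patterns \cite{Warren,PR}. Hence only $O_k(N^\nu)$ subsets of the points are served by some scheme. For large $N$ this is less than $\binom Nd$, so some $d$-element subset is served by none. The last assertion follows by interpolation.
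\end{proof}

\section{The scaling-and-squaring method for $\varphi$- and $\psi$-functions}\label{sec:phi}

Throughout this section we make the following assumption.

\begin{assumption}\label{ass}
The compact set $K\ne\{0\}$ lies in $\{\Re z\le0\}$, is symmetric about the real axis, and is star-shaped with respect to $0$. Moreover, $L:=\log_2(1/g(1))\ge16$.
\end{assumption}

The geometric conditions hold, for example, for the convex hull of $0$ and the numerical range of a nonzero real dissipative matrix. The condition on $L$ restricts attention to large sets.

\begin{theorem}\label{main2}
Let Assumption~\ref{ass} hold, and let $\ell\ge1$ and $0<\varepsilon\le1/2$. There is a scheme with at most
\[
L+C\Big(\omega(L)+\sqrt{\log_2(1/\varepsilon)}\Big)
\]
products, where $C$ depends only on $\ell$, whose outputs satisfy
\[
\|\widetilde\varphi_j-\varphi_j\|_K\le\varepsilon\quad(0\le j\le\ell),\qquad
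\|1-\varphi_j\widetilde\psi_j\|_K\le\varepsilon\quad(2\le j\le\ell).
\]
If in addition, for some $\sigma\in(0,1]$,
\begin{equation}\label{gap}
\Re z\le-\sigma\qquad\text{for all }z\in K\text{ with }|z|\ge1,
\end{equation}
then $\widetilde\psi_1$ can be included, with $C$ depending also on $\sigma$.
\end{theorem}

Some restriction is needed for $\psi_1$, which has poles on the imaginary axis. The method has three parts:
\begin{itemize}
\item Algorithm~\ref{alg1} brings a pole from infinity to the scale $H$ at which $K$ comes close in angle to the imaginary axis, and this yields $e^{(z-1)/H}$;
\item ordinary squaring covers the scales from $H$ down to $1$, and the same squares are reused to obtain $(1-z)^{-1}$;
\item the functions $\varphi_j$ and $\psi_j$ are recovered from $e^z$ and $(1-z)^{-1}$ once, at the end.
\end{itemize}
We first check that the leading costs of the first two parts add up to $L$. Put
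\[
R=\max_{z\in K}|z|,\qquad\eta=\frac1L,\qquad
\rho=\max\big(\{1\}\cup\{|z|:z\in K,\ \Re z\ge-\eta|z|\}\big),
\]
and let $L'=\max\{0,\log_2(1/g(\rho))\}$.

\begin{lemma}\label{geom}
We have $1\le R\le4^{L+1}$ and
\begin{equation}\label{growth}
g(z)\le g(r)\le r\,g(1)\qquad\text{for }r\ge1,\ |z|\le r .
\end{equation}
Furthermore, $L'\le L$ and $L'+\log_2\rho\le L+5$.
\end{lemma}

\begin{proof}
If $R<1$, then $K$ lies in the disc $|z+1|\le\sqrt2$, and $g(1)\ge\ln\sqrt2$ contradicts $L\ge16$. The Green's function of a segment of length $\lambda$ with an endpoint at $0$ is at most $2\operatorname{arsinh}\sqrt{|z|/\lambda}\le2\sqrt{|z|/\lambda}$. Since $K$ contains such a segment of length $R$, we get $2^{-L}\le2/\sqrt R$.

Let $\mu$ be the equilibrium measure of $K$. It is symmetric about the real axis, and $g(0)=0$. Hence
\[
g(z)=\int\ln|1-z/\zeta|\,d\mu(\zeta)
=\frac12\int\ln\big|1-2z\Re(1/\zeta)+z^2/|\zeta|^2\big|\,d\mu(\zeta).
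\]
The quadratic has nonnegative coefficients, which gives the first inequality in \eqref{growth}. The second is Harnack's inequality in the right half-plane. In particular, $L'\le L$.

The last assertion is clear if $\rho=1$. Otherwise $K$ contains the segments $[0,\rho e^{\pm\mc\vartheta}]$ for some $\vartheta$ with
\[
\pi/2\le\vartheta\le\pi/2+\arcsin\eta\le(1+\eta)\pi/2 .
\]
In particular $g(\rho)\le2$. The function $g$ vanishes on the sides of the sector $\{|\arg z|<\vartheta,\ |z|<\rho\}$, and it is at most $g(\rho)$ on the arc. The harmonic measure of the arc at the point $1$ is $(4/\pi)\arctan\rho^{-\pi/(2\vartheta)}\le2\rho^{\eta-1}$. Thus $g(1)\le2\rho^{\eta-1}g(\rho)$, and
\[
L'+\log_2\rho\le1+\log_2\frac\rho{g(\rho)}\le L+2+\eta\log_2\rho\le L+5.\qedhere
\]
\end{proof}

\subsection{The initial approximation}

The scaled set is in general still large, so a Taylor polynomial of the exponential is not a suitable starting point. We use a restricted Pad\'e approximant with one repeated pole \cite{Norsett}. The convergence of repeated-pole approximations on sectors is studied in \cite{XZ}. Here a pole of very high order is affordable, because its cost is logarithmic in the order, and a simple estimate suffices. Let
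\[
\Sigma=\{w:\Re w\le-\eta|w|\}\cup\{w:\Re w\le0,\ |w|\le1\}.
\]

\begin{lemma}\label{seed}
Let $d\ge1$ and $n\ge\max\{d,4\}$ be integers, and let $Q$ be the Taylor polynomial of degree $d-1$ of $G(w)=e^w(1-w/n)^n$. Then
\[
\big|e^w-Q(w)(1-w/n)^{-n}\big|\le7\Big(\frac{2d}{\eta\sqrt n}\Big)^d,\qquad w\in\Sigma .
\]
\end{lemma}

\begin{proof}
Since $|v+\ln(1-v)|\le|v|^2$ for $|v|\le1/2$, we have $|G|\le e$ on $|w|\le\sqrt n$. The $i$th Taylor coefficient of $G$ thus has modulus at most $en^{-i/2}$. Put $\tau=2|w|/\sqrt n$. Then $|G-Q|\le e\tau^d$ if $\tau\le1$, and $|Q|\le2e\tau^d$ if $\tau\ge1$. The first bound settles the case $|w|\le1$, $\Re w\le0$, where $|1-w/n|\ge1$.

If $w\neq0$ and $\Re w\le-\eta|w|$, both $|e^w|$ and $|1-w/n|^{-n}$ are at most
\[
(1+\eta|w|/n)^{-n}\le(1+\eta|w|/d)^{-d}\le\big(d/(\eta|w|)\big)^d .
\]
In both ranges of $\tau$ the error is therefore at most $(2e+1)\tau^d(d/(\eta|w|))^d$.
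\end{proof}

\subsection{Recovering an inverse from the squaring steps}

Given $x,x^2,x^4,\dots,x^{2^s}$, the usual approximation $\prod_j(1+x^{2^j})$ of $(1-x)^{-1}$ costs about $s$ more products. The next lemma reduces this to $O(\sqrt s)$. It uses lacunary sums of Weierstrass type, whose fractional H\"older behaviour is classical \cite{Hardy}. These sums cost no products and resemble fractional powers of $1-x$. We invert one that resembles a small power, and then raise the exponent gradually to $1$.

\begin{lemma}\label{chain}
Let $s\ge1$. From $x,x^2,x^4,\dots,x^{2^s}$ one can form, with $O(\sqrt s)$ further products, a polynomial $Y$ such that $|1-(1-x)Y(x)|\le1/4$ whenever $|x|^{2^s}\le1/2$.
\end{lemma}

\begin{proof}
Fix such an $x$ and put $y_j=1-x^{2^j}$. Then
\[
|y_j|\le2,\qquad\Re y_j\ge|y_j|^2/2,\qquad y_{j+1}=2y_j-y_j^2,\qquad|y_{j+1}|\le2|y_j| .
\]
For $1/2\le q<1$ define
\begin{equation}\label{W}
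W_q=y_0+(2q-1)\sum_{j=0}^sq^jy_j=\sum_{j=0}^{s-1}q^{j+1}y_j^2+2q^{s+1}y_s .
\end{equation}
The second equality follows from the recurrence for $y_j$. The first expression shows that $W_q$ is available without products, and that $W_{1/2}=1-x$.

Let $k\le s$ be the first index with $|y_k|\ge1/2$, and put $F(q)=q^{-k}W_q$. The index $k$ depends on $x$ but enters only the analysis. For $j<k$ we have $|y_{j+1}|\ge\frac32|y_j|$, and so $|y_j|^2q^{j-k}\le4(8/9)^{k-j}$. The second expression in \eqref{W} now gives
\begin{equation}\label{Fbound}
|F(q)|\le\frac{C_1}{1-q},\qquad|F'(q)|\le\frac{C_1}{(1-q)^2},
\end{equation}
with an absolute constant $C_1$. The first expression gives
\[
\Re F(q)\ge\frac{2q-1}8,\qquad|F(1/2)|=2^k|y_0|\ge\frac12 .
\]
Near $q=1/2$ we use the second of these bounds together with \eqref{Fbound}, and elsewhere we use the first. It follows that $|F|\ge c$ on $[1/2,1)$, for an absolute constant $c>0$.

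Fix an integer $D\ge\max\{4,160C_1/c\}$, and put
\[
q_i=1-D/i,\qquad2D\le i\le I:=D(\lceil\sqrt s\rceil+2).
\]
Since $q_I\ge2/3$, we have $\Re W_{q_I}\ge q_I^s/24=2^{-O(\sqrt s)}$. Also $|W_{q_I}|=O(\sqrt s)$. By (N2) and (N1), $O(\sqrt s)$ products give an approximate inverse of $W_{q_I}$ with residual of modulus at most $1/16$.

Suppose that $|1-W_{q_i}Y|\le1/16$ for some $i>2D$, and let $q^+=q_i^2/q_{i-1}$. Then
\[
q_i-q_{i-1}\le\frac{2(1-q_i)^2}D,\qquad
q^+-q_i\le\frac{4(1-q_i)^2}D\le\frac{1-q_i}2 .
\]
By \eqref{Fbound}, $|F(q)-F(q_i)|\le16C_1/D\le|F(q_i)|/10$ on $[q_{i-1},q^+]$. Because $q_{i-1}q^+=q_i^2$, the powers with exponent $k$ cancel in
\[
W_{q_{i-1}}\cdot W_{q^+}Y^2=\frac{F(q_{i-1})F(q^+)}{F(q_i)^2}\,(W_{q_i}Y)^2 .
\]
The right-hand side differs from $1$ by at most $(1.1)^2(17/16)^2-1<1/2$. Two Newton--Schulz steps for $W_{q_{i-1}}$, started at $W_{q^+}Y^2$, restore the bound $1/16$. Passing from $i$ to $i-1$ thus costs six products. After $O(\sqrt s)$ such passes we reach $q_{2D}=1/2$.
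\end{proof}

\subsection{Recovering the $\varphi$- and $\psi$-functions}

The recurrence \eqref{rec} requires division by $z$, which vanishes on $K$. We replace the division by an approximate inverse, and repair the error near the origin with a Taylor polynomial.

\begin{lemma}\label{recover}
Let $d$ be an integer, sufficiently large in terms of $\ell$. Let $w$ be an affine function of $z$ with $\Re w\le0$ and $|w|\le2^{d^2}$ on $K$. Suppose that polynomials $E$ and $U$ are available with
\[
\|E-e^w\|_K\le2^{-d^2/2},\qquad\|1-(1-w)U\|_K\le1/2 .
\]
Then $O(d+\ell)$ further products give $\varphi_0(w),\dots,\varphi_\ell(w)$ with errors at most $2^{-d^2/4}$ on $K$.
\end{lemma}

\begin{proof}
Put $N=2^d$. By (N1), after $O(\log d)$ products the residual $r=1-(1-w)U$ satisfies $|r|\le2^{-d^2}/N$. Then $|U|\le2$ and $|wr|\le1/N$. The residual of $-U$ for $w$ is
\[
V_0=1+wU=\frac{1-wr}{1-w}.
\]
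Hence $d$ Newton--Schulz steps for $w$, started at $-U$, give $h=-U\sum_{i<N}V_0^i$, with residual $V=1-wh=V_0^N$. Since $|1-w|^2\ge1+|w|^2$,
\[
|h|\le6N,\qquad|V|\le e(1+|w|^2)^{-N/2}.
\]

Let $T_j$ be the Taylor polynomial of degree $d-1$ of $\varphi_j$. One table of powers of $w$ provides all the $T_j(w)$. By \eqref{phi},
\[
|\varphi_j(w)-T_j(w)|=|w^d\varphi_{j+d}(w)|\le|w|^d/d!\le|w|^dd^{-d/2}.
\]
Bernoulli's inequality gives $(1+|w|^2)^{N/d}\ge N|w|^2/d$. It follows that $|V(\varphi_j-T_j)|\le e\,2^{-d^2/2}$.

By \eqref{rec}, $\varphi_j=h\,(\varphi_{j-1}-1/(j-1)!)+V\varphi_j$. Accordingly we set
\[
\widetilde\varphi_0=E,\qquad\widetilde\varphi_j=h\Big(\widetilde\varphi_{j-1}-\frac1{(j-1)!}\Big)+VT_j ,
\]
at two products for each $j$. The errors $\delta_j$ satisfy $\delta_j\le6N\delta_{j-1}+e\,2^{-d^2/2}$. Hence $\delta_j\le(9N)^j2^{-d^2/2}$, which is at most $2^{-d^2/4}$ for $j\le\ell$ and large $d$.
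\end{proof}

For the final inversions, a polynomial of degree one is an adequate preconditioner.

\begin{lemma}\label{start}
For $j\ge2$ and $\Re z\le0$,
\[
|1-(j-1)!\,(j-z)\varphi_j(z)|\le1/2 .
\]
If \eqref{gap} holds, then $f=(\sigma/2-z)\varphi_1$ satisfies $\Re f\ge\sigma/8$ and $|f|\le3$ on $K$.
\end{lemma}

\begin{proof}
Let $u(\xi)=\xi^{j-1}(1-\xi)$. By \eqref{rec} and \eqref{phi},
\[
1-(j-1)!\,(j-z)\varphi_j=(j-1)!\,\varphi_{j-1}-j!\,\varphi_j=\int_0^1e^{(1-\xi)z}u'(\xi)\,d\xi .
\]
The modulus is at most $\int_0^1|u'|=2\max u\le1/2$.

Next, $f=(\sigma/2)\varphi_1+1-e^z$ and $|\varphi_1|\le1$ on $K$, so $|f|\le3$. At points of $K$ with $|z|\le1$ we have $\Re\varphi_1\ge3-e>1/4$ and $\Re(1-e^z)\ge0$. At the remaining points, $\Re f\ge1-e^{-\sigma}-\sigma/2\ge(1/2-1/e)\sigma\ge\sigma/8$.
\end{proof}

\subsection{Convergence and cost analysis}

\begin{proof}[Proof of Theorem~\ref{main2}]
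Let $d=\lceil C_0\sqrt{L+\log_2(1/\varepsilon)}\,\rceil$, where $C_0$ is sufficiently large in terms of $\ell$, and of $\sigma$ if $\psi_1$ is required. Put
\[
s=\lceil\log_2(1+\rho)\rceil,\qquad H=2^s,\qquad w=(z-1)/H,
\]
and let $n$ be the least power of two with $n\ge(2^{d+2}dL)^2$. Then $\log_2n=O(d)$. By the definition of $\rho$, we have $w\in\Sigma$ and $\Re w\le-1/H$ for $z\in K$. By Lemma~\ref{geom}, the quantities $H$, $|z|$ and $|w|$ are at most $2^{2L+4}$ on $K$, so the choice of $C_0$ absorbs them in the error terms below. All estimates are on $K$.

\emph{Step 1: moving the pole.} Apply Algorithm~\ref{alg1} with $a=1+nH$ and $m=\lceil\frac12\log_2L\rceil+1$. Since $a-z=nH(1-w/n)$, a multiple $Z$ of its output satisfies
\[
|r|\le\frac{2^{-d^2}}{8n},\qquad\text{where }r=1-(1-w/n)Z .
\]
We have $g(a)\ge g(\rho)$ and $L'\le L$. By \eqref{bounds}, the cost is at most $L'+O(\omega(L)+\log d)$.

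\emph{Step 2: the scaled functions.} Form $x=Q(w)Z^n$, with $Q$ as in Lemma~\ref{seed}, using $O(d)$ products. Since $x=Q(w)(1-w/n)^{-n}(1-r)^n$,
\[
|x-e^w|\le7\cdot2^{-d^2-d}+4n|r|\le2^{-d^2}.
\]
The residual of $Z/n$ for $1-w$ is
\[
\frac{n-1}{n-w}+r\,\frac{1-w}{n-w},
\]
which has modulus at most $1-1/(2n)$. It is reduced to $1/2$ by $O(\log n)$ Newton--Schulz steps. Lemma~\ref{recover} then gives a polynomial $\chi$ with $|\chi-\varphi_1(w)|\le2^{-d^2/4}$. This step costs $O(d+\ell)$ products.

\emph{Step 3: squaring.} Form $x^2,x^4,\dots,x^H$ with $s$ products. We have $|x|\le e^{-1/H}+2^{-d^2}\le1$, and hence $|x^H-e^{z-1}|\le H2^{-d^2}$. Thus $|x|^H\le1/2$, and $E=e\,x^H$ satisfies $|E-e^z|\le2^{-d^2/2}$.

\emph{Step 4: the resolvent at $1$.} Lemma~\ref{chain} gives $Y$ with $|1-(1-x)Y|\le1/4$, at a cost of $O(\sqrt s)=O(d)$ products. From $1/2\le|1-x^H|\le H|1-x|$ we get $|Y|\le3H$. Put $U=\chi Y/H$. Then $(1-z)U=-w\chi Y$, and $-w\varphi_1(w)=1-e^w$. Therefore
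\[
|1-(1-z)U|\le\frac14+3H\big(|w|2^{-d^2/4}+2^{-d^2}\big)\le\frac12 .
\]

\emph{Step 5: the $\varphi$-functions.} Apply Lemma~\ref{recover} to $E$ and $U$, with $z$ in place of $w$. With $O(d+\ell)$ products we obtain $\widetilde\varphi_0,\dots,\widetilde\varphi_\ell$, with errors at most $2^{-d^2/4}\le\varepsilon$.

\emph{Step 6: the $\psi$-functions.} Let $2\le j\le\ell$. By Lemma~\ref{start}, the residual of $(j-1)!\,(j-z)$ for $\widetilde\varphi_j$ has modulus at most $3/4$. So $O(\log d)$ Newton--Schulz steps give $\widetilde\psi_j$ with $|1-\widetilde\varphi_j\widetilde\psi_j|\le\varepsilon/2$.

Under \eqref{gap}, the polynomial $(\sigma/2-z)\widetilde\varphi_1$ has real part at least $\sigma/16$ and modulus at most $4$. We invert it by (N2) and (N1) and multiply the result by $\sigma/2-z$. This gives the same residual bound for $j=1$.

In each case $|\widetilde\psi_j|\le2/|\widetilde\varphi_j|=O(R)$, with a constant depending only on $\ell$ and, for $j=1$, on $\sigma$. Hence
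\[
|1-\varphi_j\widetilde\psi_j|\le\varepsilon/2+O(R)\,2^{-d^2/4}\le\varepsilon .
\]

The total cost is $L'+s+O(\omega(L)+d)$. By Lemma~\ref{geom}, $L'+s\le L'+\log_2\rho+2\le L+7$. Since $\sqrt L=O(\omega(L))$, the theorem follows.
\end{proof}

It remains to show that no single one of these functions is asymptotically cheaper than the whole family. By \eqref{phi} and Lemma~\ref{start}, each of them is $O(1+|z|)$ on $K$, with a constant independent of $K$. The error criterion below is therefore implied by that of Theorem~\ref{main2} when $\varepsilon$ is small.

\begin{theorem}\label{lower}
Let Assumption~\ref{ass} hold. Let $f$ be $\varphi_j$ with $j\ge0$, or $\psi_j$ with $j\ge2$, or, under \eqref{gap}, $\psi_1$. There are constants $\varepsilon_0>0$ and $C$, depending only on $f$ and in the last case on $\sigma$, such that every scheme whose output $p$ satisfies
\[
|p(z)-f(z)|\le\varepsilon_0(1+|z|),\qquad z\in K,
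\]
has at least $L-C$ products.
\end{theorem}

\begin{proof}
For $j\ge1$ we have $|j!\,\varphi_j-1|\le e-2<1$ on the closed unit disc. Hence $f_1=(f-f(0))/z$ is holomorphic near this disc, and it is not constant. By the identity theorem and compactness,
\[
\delta=\min_{|\zeta|=1}\ \max_{1/2\le t\le1}|f_1(t\zeta)-f_1(\zeta)|>0 .
\]
Take $\varepsilon_0=\delta/20$ and put $h=(p-p(0))/z$. On $K\cap\{|z|\ge1/2\}$ we have $|h-f_1|\le5\varepsilon_0$. On this set, therefore, $|h|\le B$, where $B$ depends only on $f$ and, for $\psi_1$, on $\sigma$. Since $R\ge1$, the set $K$ contains a segment $[0,\zeta]$ with $|\zeta|=1$. The oscillation of $h$ on the closed unit disc is thus at least $\delta-10\varepsilon_0=\delta/2$.

Let the scheme have $k$ products, and put $\tau=2^kg(1)=2^{k-L}$. Suppose that $\tau\le1/(8e)$. By \eqref{BW} and \eqref{growth}, $|h|\le e\|h\|_K$ on $|z|\le1/\tau$. By Schwarz's lemma, the oscillation of $h$ on the closed unit disc is at most $4e\tau\|h\|_K\le\|h\|_K/2$. Comparing with $h(\zeta)$ gives $\|h\|_K\le B+\|h\|_K/2$, that is, $\|h\|_K\le2B$. It follows that $\delta/2\le8e\tau B$. In all cases $\tau\ge\min\{1/(8e),\delta/(16eB)\}$, which proves the theorem.
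\end{proof}

\section{Examples}\label{sec:ex}

We compare the bounds with existing methods on three families of regions. The order $\ell$, the angles and a sufficiently small tolerance are fixed. All figures are proved operation counts.

\begin{itemize}
\item \emph{Spectra with an angular gap.} Let $0<\alpha\le2\pi$ and
\[
K=\{re^{\mc\vartheta}:1/\kappa\le r\le1,\ |\vartheta|\le\pi-\alpha/2\}.
\]
For $\kappa\ge600$, the value $g(0)$ lies between absolute positive multiples of $\alpha^2\kappa^{-\pi/\alpha}$ \cite[Theorem~1.9]{CEMMU}. By Theorem~\ref{main1}, the optimal cost of inversion is $(\pi/\alpha+o(1))\log_2\kappa$. For $\alpha=2\pi$, the positive definite case, this is half the cost of the Chebyshev-scaled Newton--Schulz iteration \cite{PS}.

\item \emph{Discs.} Let $K=\{|z|\le1-1/N\}$ and $a=1$. Then $L=\log_2N+O(1)$. Lemma~\ref{chain} gives $\log_2N+O(\sqrt{\log N})$ products, compared with $1.54\log_2N$ in \cite{Sao}. Our polynomial approximates the sum of the Neumann series on $K$. Unlike those in \cite{Sao}, it is not required to reproduce the first $N$ coefficients.

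\item \emph{Sectors.} Let $K_R=\{-re^{\mc\vartheta}:0\le r\le R,\ |\vartheta|\le\theta\}$ with $0\le\theta\le\pi/2$, and put $\beta=\pi/(2\pi-2\theta)$. The function $\zeta\mapsto g_{K_1}(\zeta^{1/\beta})$ is positive and harmonic in the right half of the unit disc, and it vanishes on the diameter. By reflection and Hopf's lemma, it is comparable to $\zeta$ for small $\zeta>0$. Since $g_{K_R}(1)=g_{K_1}(1/R)$, we obtain $L=\beta\log_2R+O(1)$. For $\theta<\pi/2$, condition \eqref{gap} holds with $\sigma=\cos\theta$. Table~\ref{tab} lists the resulting constants.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
& Standard scaling & \multicolumn{4}{c}{Optimal (Theorems~\ref{main2} and~\ref{lower})}\\
Output & and squaring & $\theta=0$ & $\theta=\pi/4$ & $\theta=\pi/3$ & $\theta=\pi/2$\\
\midrule
$e^A$ & $1$ & $1/2$ & $2/3$ & $3/4$ & $1$\\
$\varphi_0(A),\dots,\varphi_\ell(A)$ & $\ell+1$ \cite{SW,AL} & $1/2$ & $2/3$ & $3/4$ & $1$\\
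$\psi_\ell(A)$, $\ell\ge2$ & $\ge\ell+3$ \cite{AG} & $1/2$ & $2/3$ & $3/4$ & $1$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\log_2R$ in the number of products on a sector of half-angle $\theta$.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:end}

At fixed accuracy, the number of products needed for inversion on any continuum is asymptotically the binary logarithm of the necessary polynomial degree. Under Assumption~\ref{ass}, the degree bound is also attained for the $\varphi$-functions and their inverses, with condition \eqref{gap} added for $\psi_1$. To leading order, the whole family costs as much as an optimally computed exponential. The leading terms remain sharp for small varying tolerances, as long as $\log\log(1/\varepsilon)=o(L)$ for the inverse and $\log(1/\varepsilon)=o(L^2)$ for the $\varphi$- and $\psi$-functions.

These are complexity results and do not yet give practical algorithms. The constant $c_m$ in \eqref{bounds} falls below $2$ only at $m=20$, and the numerators $P_j(A)$ can be very large. We have not analysed rounding errors. Two questions remain open: whether stable schemes can realize part of the saving at moderate condition numbers, and what the optimal coefficient of $\log_2\log_2(1/\varepsilon)$ is. By \eqref{bounds}, that coefficient lies between $1$ and $2$.

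\end{document}
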